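# A short analysis of Work Stealing with latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Makespan bound of Gast, Khatiri, Trystram and Wagner for Work Stealing with communication latency $\lambda$. In their model, with $W\ge 2\lambda$ unit independent tasks initially on one of $p\ge2$ processors, we show that the expected Makespan is at most $W/p+8\lambda\log_2(W/2\lambda)+3\lambda$. Their constant was $16.12$ in place of $8$. We also show that this bound is exceeded by $2\lambda x$ with probability at most $2^{-x}$. The tail bound printed in their preprint omits a time scale and is false as written; ours implies the intended one. The proof uses no potential function. It estimates how many steal requests arrive before a load is halved, and multiplies this estimate along the branches of a binary tree.

**Keywords:** Work Stealing, Latency, Makespan Analysis

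## 1 Introduction

This paper is concerned with the time that Work Stealing (WS) needs to execute a bag of tasks when messages are slow. The quantity of interest is the *Makespan* $C_{\max}$, the date at which the last task completes. We prove the upper bound of Gast *et al.* [4] by an elementary argument, which also halves its constant.

### 1.1 Motivation for a new proof

In WS, a processor that runs out of tasks asks a randomly chosen processor for a share of its load. With latency, the stolen share spends some time in the network, and during that time the victim turns other thieves away. A global measure of imbalance must account for this work in transit, and must be shown to decrease whatever each processor is doing.

A single load has a much simpler history. It waits for a request, and $\lambda$ time units after that request it has become two loads, each at most half as large. This description is enough to obtain the bound.

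### 1.2 Related works

We begin with the analyses that ignore latency. Blumofe and Leiserson [3] bounded the expected Makespan of fully strict computations of work $W$ and depth $D$ by $W/p+O(D)$, using a delay-sequence argument. Arora *et al.* [1] gave an analysis by a potential function. Tchiboukdjian *et al.* [8] used potentials to obtain small explicit constants for independent tasks.

Gast *et al.* [4] introduced the model studied here and obtained the overhead $16.12\lambda\log_2(W/2\lambda)+3\lambda$. Their proof cuts time into periods of length $\lambda$ and follows a quadratic potential through four cases. It then applies optional stopping and maximizes a function of the number of requests per period. A journal version appeared later [5] and, to our knowledge, follows the same method. All the statements we quote are those of [4].

Following one branch of the computation at a time is a known idea. Sanders [7] studied random polling with message delays in terms of the maximal number of times a subproblem can be split. His bound has leading term $(1+\varepsilon)W/p$ and an overhead with unspecified constants. The argument closest to ours is that of Gu *et al.* [6] for fork-join computations. They avoid potentials by applying a Chernoff bound on each path and a union bound over the $2^D$ paths, which gives $O(pD)$ steals. Bounding a maximum over a tree by a sum of exponentials, as we do, is standard for branching random walks [2]. Finally, we keep two steps of [4]: each request is charged $2\lambda$ of idle time, and an exponential moment yields both the mean and the tail.

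### 1.3 Contributions

Our main contribution is a self-contained proof of [4, Theorem 4.1] from two short lemmas. It needs no potential, no division of time into periods, no stopping theorem and no optimization. The key observation is that latency wastes at most $p-1$ requests each time a load is halved. The resulting bound is at least as strong as that of [4] for every $p\ge2$ and $W\ge2\lambda$.

Two corrections to the printed statement are necessary. It needs a lower bound on $W$, and the exponent of its tail bound must be scaled by the latency. Section 5 gives counterexamples to the uncorrected statement and derives the intended one from our theorem.

## 2 Work-Stealing

This section recalls the model of [4].

### 2.1 Notation and definition

There are $p\ge2$ identical processors $P_1,\dots,P_p$, and we write $n=p-1$. Time is discrete and the latency $\lambda$ is a positive integer. The *load* of a processor at time $t$ is the number of unit tasks it still holds after the step that ends at $t$. A processor with positive load executes one task per step. At time $0$, processor $P_1$ has load $W$ and the others have none.

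### 2.2 WS algorithm

A processor that has no load and awaits no answer immediately sends a steal request. Its victim is uniform among the $n$ other processors, independently of all other choices. The following rules apply.

- **Latency.** A request arrives $\lambda$ time units after it is sent, and the answer takes another $\lambda$. The sender is idle during these $2\lambda$ units.
- **Steal threshold.** A victim with load smaller than $\lambda$ refuses the request.
- **Single work transfer.** A victim also refuses while work that it has sent is in transit. If neither reason for refusal applies, it accepts exactly one of the requests arriving at that time.
- **Work division.** A victim with load $w$ that accepts a request at time $t$ sends $(w-\lambda)/2$ tasks, rounded either way. It keeps at least $\lambda$ tasks, so it works throughout the transfer. At time $t+\lambda$, the victim and the thief each have load at most $\lceil (w-\lambda)/2\rceil$, hence at most

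$$\min(w/2,\;w-\lambda). \tag{1}$$

It will not matter whether these two processors can accept a new request at exactly $t+\lambda$. For convenience, idle processors go on sending requests after $C_{\max}$.

The choice of a victim has no effect until the request arrives, so we draw it at that moment. Simultaneous arrivals are drawn one at a time, in the order of their senders. We denote by $\mathcal F_t$ the history up to and including time $t$. It does not contain the victims of the requests still in flight.

## 3 Theoretical Analysis

### 3.1 Principle

Each successful steal divides a load in two, so an execution defines a binary tree of loads, which we call *pieces*. After about $\log_2(W/2\lambda)$ generations, every piece can be finished in a few latencies. The time lost until then is $2\lambda$ per request, so it suffices to count requests.

We measure the life of a piece by the number of requests that arrive during it, anywhere in the system. At most $n$ of them arrive in the last $\lambda$ time units of that life. All the earlier ones must have missed the owner of the piece, although each had probability $1/n$ of hitting it. The life of a piece is therefore at most $n$ plus a geometric variable. It remains to add these lives along a branch and to take the maximum over the branches.

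## 4 Detailed Analysis

We now state and prove the main result.

**Theorem 4.1.** *Let $p\ge2$ and $W\ge2\lambda$. Let $C_{\max}$ be the Makespan of $W$ unit independent tasks under the algorithm of Section 2, and set*

$$B=\frac Wp+8\lambda\Big(1-\frac1p\Big)\log_2\frac{W}{2\lambda}+3\lambda .$$

*Then*

$$\text{(i)}\quad \mathbb E[C_{\max}]\le B,\qquad\qquad \text{(ii)}\quad \mathbb P[C_{\max}\ge B+2\lambda x]\le 2^{-x}\quad\text{for all }x\ge0 .$$

Pieces are indexed by binary words $u$. Piece $u$ has an *owner*, a birth time $b_u$, a size $w_u$ and an end time $e_u$, at which its children $u0$ and $u1$ are born. The root is the load $W$ of $P_1$, born at time $0$.

- If the owner of $u$ accepts a request before finishing the piece, let $t$ be the first time it does so. Then $e_u=t+\lambda$, and the children are the loads of the victim and of the thief at that time.
- Otherwise $e_u=b_u+w_u$, and we give $u$ two children of size $0$, so that the tree is complete.

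The owner works throughout $[b_u,e_u)$, and every task is executed during the life of some piece. At a split at time $t$ the owner's load is $b_u+w_u-t$. Hence, by (1), every child $v$ of $u$ satisfies

$$w_v\le w_u/2\qquad\text{and}\qquad b_v+w_v\le b_u+w_u. \tag{2}$$

Lemma 4.2 bounds the number of requests during one piece, and Lemma 4.3 extends the bound to $d$ generations.

**Lemma 4.2.** *The number $N_u$ of requests that arrive during $(b_u,e_u]$ satisfies*

$$\mathbb E\big[\,2^{N_u/n}\mid\mathcal F_{b_u}\big]\le 8 .$$

*Proof.* We may assume that $w_u>0$, since otherwise $N_u=0$. Let $P$ be the owner of $u$. The sender of a request is idle for $\lambda$ time units on both sides of its arrival, so none of the $N_u$ requests comes from $P$. Two requests from the same sender arrive at least $2\lambda$ apart. Thus at most $n$ of the $N_u$ requests arrive during $[e_u-\lambda,e_u]$.

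At any time in $(b_u,e_u-\lambda)$, the piece has not been split, so $P$ is not transferring work and its load exceeds $\lambda$. A request reaching $P$ then would cause a split, and the piece would end before $e_u$. So all the requests arriving in this interval miss $P$.

Consequently, if $N_u\ge n+m$, the first $m$ requests that arrive after $b_u$ from processors other than $P$ all miss $P$. Each of them misses with probability $1-1/n$, given everything drawn before it. Taking $m=\lceil ny\rceil$ for $y>0$, we get

$$\mathbb P\big[N_u/n\ge 1+y\mid \mathcal F_{b_u}\big]\le(1-1/n)^{\lceil ny\rceil}\le e^{-y}.$$

Thus $N_u/n$ is conditionally dominated by $1$ plus an exponential variable of mean $1$, and

$$\mathbb E\big[\,2^{N_u/n}\mid\mathcal F_{b_u}\big]\le\int_0^\infty 2^{1+y}e^{-y}\,dy=\frac{2}{1-\ln2}<8. \qquad\square$$

**Lemma 4.3.** *Let $d\ge0$ be an integer and let $\tau=\max_{|u|=d}b_u$. The number $R$ of requests that arrive by time $\tau$ satisfies*

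$$\mathbb E\big[2^{R/n}\big]\le16^d .$$

*Proof.* Let $R_u$ be the number of requests that arrive by time $b_u$. It is $0$ for the root, it is determined by $\mathcal F_{b_u}$, and $R_{u0}=R_{u1}=R_u+N_u$. Lemma 4.2 and induction on $|u|$ give $\mathbb E[2^{R_u/n}]\le8^{|u|}$. Since $R=\max_{|u|=d}R_u$,

$$\mathbb E\big[2^{R/n}\big]\le\sum_{|u|=d}\mathbb E\big[2^{R_u/n}\big]\le2^d\,8^d. \qquad\square$$

It remains to convert requests into time.

*Proof of Theorem 4.1.* Write $\log_2(W/2\lambda)=d+\theta$, where $d\ge0$ is an integer and $0\le\theta<1$. Take $\tau$ and $R$ as in Lemma 4.3.

Before time $\tau-\lambda$, each processor is either working or awaiting the answer to a request that arrives by time $\tau$. Hence

$$p(\tau-\lambda)\le W+2\lambda R .$$

The pieces of generation less than $d$ end by time $\tau$. By (2), all the others end by time $\tau+W/2^d$. By convexity, $W/2^d=2\lambda\,2^\theta\le2\lambda(1+\theta)$. Therefore

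$$C_{\max}\le\frac Wp+\frac{2\lambda R}{p}+2\lambda\theta+3\lambda .$$

Let $Y=R/n-4d$. Substituting $R=n(4d+Y)$ and using $2\le 8n/p$, we obtain

$$C_{\max}\le\frac Wp+8\lambda\frac np(d+\theta)+3\lambda+2\lambda\frac np\,Y=B+2\lambda\frac np\,Y .$$

Lemma 4.3 says that $\mathbb E[2^Y]\le1$. Jensen's inequality gives $\mathbb E[Y]\le0$, which proves (i). If $C_{\max}\ge B+2\lambda x$ with $x\ge0$, then $Y\ge x$. By Markov's inequality this has probability at most $2^{-x}$, which proves (ii). $\square$

## 5 Analysis of the Bound

We first check that Theorem 4.1 implies the result of [4], and then comment on its statement and its constant.

### 5.1 Comparison with the original bound

The bound of [4] is

$$B_\gamma=\frac Wp+4\lambda\gamma\log_2\frac W{2\lambda}+3\lambda,$$

where

$$\gamma=\max_{1\le r\le p}\frac{r}{-p\log_2h(r)},\qquad h(r)=\frac34+\frac14\Big(\frac{p-2}{p-1}\Big)^r .$$

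It is also stated there with $16.12$ in place of $4\gamma$.

**Corollary 5.1.** *For $p\ge2$, $W\ge2\lambda$ and $x\ge0$,*

$$\mathbb E[C_{\max}]\le B_\gamma\qquad\text{and}\qquad \mathbb P[C_{\max}\ge B_\gamma+x]\le2^{-x/(2\lambda)}\le2^{-x/(2\lambda\gamma)} .$$

*The same holds with $16.12$ in place of $4\gamma$.*

*Proof.* Take $r=p-1$ in the definition of $\gamma$. Since $h(r)\ge3/4>2^{-1/2}$, we get $\gamma\ge2(1-1/p)\ge1$. Hence $B\le B_\gamma$, and Theorem 4.1 applies. The last claim follows from $8<16.12$. $\square$

### 5.2 Discussion

**The time scale in the tail.** Part (ii) of [4, Theorem 4.1] is printed as $\mathbb P[C_{\max}\ge B_\gamma+x]\le2^{-x}$. We do not prove this inequality, because it is false.

Take $p=3$, $\lambda=5$ and $W=1280$. Then $\gamma<2.81$, and $B_\gamma<1010$ even with $16.12$ in place of $4\gamma$. With probability $2^{-256}$, processors $P_2$ and $P_3$ address their first $128$ requests each to one another. In that case $P_1$ does all the work and $C_{\max}=1280$. So

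$$\mathbb P[C_{\max}\ge B_\gamma+270]\ge2^{-256}>2^{-270}.$$

The intended statement can be read from the proof in [4]. The last display in the proof of its Lemma 4.3 bounds the probability of $x$ extra requests by $2^{-x/(p\gamma)}$. Each request adds $2\lambda/p$ to the bound on the Makespan, so the corresponding tail is $2^{-x/(2\lambda\gamma)}$. Corollary 5.1 contains this inequality. Theorem 4.1(ii) shows that the printed form $2^{-x}$ is itself correct when the excess is counted in round trips.

**The condition $W\ge2\lambda$.** This condition is implicit in [4]. If $W<2\lambda$, no steal can succeed and $C_{\max}=W$, so there is nothing to analyze. The formula cannot be extended to all such $W$, since $B_\gamma<0$ when $W=\lambda$.

**The constant.** Keeping the value $2/(1-\ln2)$ in Lemma 4.2 replaces the constant $8$ of Theorem 4.1 by $2\log_2\frac4{1-\ln2}<7.41$, with no other change to the proof. The simulations reported in [4] suggest a constant near $3.8$. Our argument loses in two main places. It assumes that $n$ requests arrive during every transfer, and it bounds the maximum over the branches by their sum.

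## 6 Conclusion

For $W\ge2\lambda$ unit independent tasks, we proved that WS with latency has expected Makespan at most $W/p+8\lambda\log_2(W/2\lambda)+3\lambda$, with an exponential tail at the scale of one round trip. The proof rests on three facts: a successful steal halves a load, a transfer wastes at most $p-1$ requests, and victims are chosen uniformly. The gap between the proved constant and the simulated one is now about a factor of two, and we leave the exact constant open.

## References

[1] N. S. Arora, R. D. Blumofe and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory of Computing Systems* 34 (2001), 115–144.

[2] J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability* 8 (1976), 446–459.

[3] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46 (1999), 720–748.

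[4] N. Gast, M. Khatiri, D. Trystram and F. Wagner. A new analysis of Work Stealing with latency. arXiv:1805.00857, 2018.

[5] N. Gast, M. Khatiri, D. Trystram and F. Wagner. Analysis of Work Stealing with latency. *Journal of Parallel and Distributed Computing* 153 (2021). HAL: hal-03356234.

[6] Y. Gu, Z. Napier and Y. Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994, 2021.

[7] P. Sanders. Asynchronous random polling dynamic load balancing. In *Proceedings of ISAAC 1999*, Springer, 37–48.

[8] M. Tchiboukdjian, N. Gast and D. Trystram. Decentralized list scheduling. *Annals of Operations Research* 207 (2013), 237–259.
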